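# Near-Minimax Offline Selection of Designs without Learning the Black-Box Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic offline black-box optimization, a log of $n$ records lists designs, independent uncontrolled conditions, and noisy outcomes. The goal is to find designs that do well on average over the conditions. We ask what is possible when the objective itself cannot be learned. We assume only that, under each condition, the objective lies in a known, bounded, symmetric class of functions of the design, called a slice. Nothing links different conditions. For selecting the best $\ell\le n/2$ logged designs, we bound the minimax regret from above and below by the fat-shattering dimension of the convex hulls of the slices. The bounds agree up to a factor $O(\log^{5/2}n)$ for every nondegenerate family whose slices are convex or recur infinitely often. Over families whose dimension at scale $\gamma$ is $O(\gamma^{-p})$ with $p>1$, the worst regret has exact order $\min\{1,(\log(en/\ell)/\ell)^{1/(2+p)}\}$. The upper bounds come from a new procedure, which is not computationally efficient in general. For smooth slices of small entropy, it also estimates gradients with no regularity in the condition.

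## 1 Introduction

The performance of an engineering design often depends on conditions that can be recorded but not chosen. Dong et al. (2024) formalized this as *stochastic offline black-box optimization* (SOBBO). Given only past evaluations of an unknown objective $g$, one seeks a design $\theta$ with small value
$$\nu(\theta)=\mathbb E_X[g(\theta,X)].$$
Their first method, Estimate-Then-Differentiate (ETD), fits $g$ by least squares and averages the fitted gradient over the logged conditions. Their second method fits $\nabla g$ directly. The consistency proof for ETD uses uniform convergence over a class of functions of $(\theta,x)$. We study how far this requirement can be weakened, and which rates are then achievable.

**Problem Setting.** The log consists of $n$ independent copies $(\theta_i,x_i,y_i)$ of $(\theta,X,Y)$. Here $\theta\sim P_\theta$ and $X\sim P_X$ are independent, and
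$$\mathbb E[Y\mid\theta,X]=g(\theta,X),\qquad \mathbb E[Y^2\mid\theta,X]\le2 .$$
For each condition $x$, the learner knows a class $\mathcal F_x$ of functions $\Theta\to[-1,1]$ that contains $g(\cdot,x)$ and is closed under negation. We call it the *slice* at $x$. The two distributions, the noise law, and the choice of $g(\cdot,x)\in\mathcal F_x$ are unknown and otherwise arbitrary. The model includes Gaussian noise of variance at most one.

Dong et al. score a batch of proposals by its average true value and compare it with the best logged design, their dataset oracle. We study selection from the log under a similar criterion. A *shortlist* is a set $I\subset[n]$ of size $\ell$, with value $\nu(I)=\frac1\ell\sum_{i\in I}\nu(\theta_i)$. For $1\le\ell\le n/2$, define
$$\mathrm{Reg}(n,\ell)=\inf_{\hat I}\ \sup_{\text{instances}}\ \mathbb E\Big[\nu(\hat I)-\min_{|I|=\ell}\nu(I)\Big],\qquad t=\frac{\ell}{\log(en/\ell)} .$$
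The case $\ell=1$ measures the gap to the dataset oracle. A user who needs one design can draw it uniformly from $\hat I$, with the same expected guarantee.

**Motivation.** One may know the shape of the response under each fixed condition without knowing how it changes between conditions. An example is $g(\theta,x)=\phi_x(\langle x,\theta\rangle)$, where each $\phi_x$ is smooth but the functions $\phi_x$ are unrelated. If conditions never repeat, each $\phi_x$ is observed at most once, so $g$ cannot be learned. Discarding the conditions can also be costly, since the union of the slices may be far richer than any one slice.

**Contributions.** Our results are stated through a critical scale $\gamma_\ell$ of the hardest convexified slice, defined in Section 3.

- **Lower Bounds.** For convex or recurring slices, the regret is at least $c\gamma_\ell$. For some families, $\ell$ must be replaced by the smaller effective size $t$ (Section 3).
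- **Upper Bounds.** A procedure we call Probe-Then-Balance has regret at most $\gamma_t+t^{-1/2}$, up to a squared logarithm, for every family. Under polynomial growth of order $p>1$, it attains the worst-case optimal rate up to a constant (Section 4).
- **Separations.** On simple families it beats every method that ignores the logged conditions. It also succeeds in an example where ETD selects the worst design (Section 5).

## 2 Related Work

**Offline Optimization.** The guarantees of Dong et al. (2024) give neither rates nor lower bounds. Lyu et al. (2026) and Qian et al. (2026) study what a surrogate must learn for offline optimization of a function of the design alone. Our focus is the cost of an uncontrolled condition whose effect is unrestricted.

**Off-Policy Evaluation.** Wang et al. (2017) give minimax bounds for evaluating one policy without a consistent reward model. The closest model to ours is that of Swaminathan et al. (2017). There the reward is linear in known action features, its coefficients depend arbitrarily on the context, and the logging policy is known. We allow general slices and an unknown logging distribution, and we must compare $\binom n\ell$ shortlists at once. To our knowledge, nearly matching regret bounds in this generality are new.

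**Slices and Convex Hulls.** Holzman et al. (2026) characterize uniform estimation of probabilities on product spaces by VC dimension along axis-parallel lines. They restrict lines in every direction, whereas we restrict only the design direction. Convex hulls also govern adversarial online decision making (Foster et al., 2022). Randomizing the objective over many conditions, as our lower bound does, follows Robins and Ritov (1997) and Wang et al. (2017).

**Tools.** Our procedure combines minimax linear weights (Donoho, 1994; Hirshberg and Wager, 2021), the influence function of Catoni (2012), and PAC-Bayesian averaging over perturbed directions (Catoni and Giulini, 2017). Replacing a weight vector by a small random sample is Maurey's device, as used by Schapire et al. (1998). The quantity we bound is an offset complexity in the sense of Liang et al. (2015). The new steps are to share one perturbation among all slices, and to bound its offset complexity at a nearly optimal sample size (Lemma 4.3).

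## 3 Lower Bounds: The Hardest Slice

Let $\mathcal K_x$ be the convex hull of $\mathcal F_x$. Let $D(\gamma)$ be the supremum of all $b$ for which there are a condition $x$ and designs $z_1,\dots,z_b$ with
$$[-\gamma,\gamma]^b\subset\{(f(z_1),\dots,f(z_b)):f\in\mathcal K_x\}.$$
This is the largest fat-shattering dimension of any $\mathcal K_x$ at scale $\gamma$ (Appendix A.1). For $u>0$, define
$$\gamma_u=\sup\{\gamma\in(0,1]:D(\gamma)\ge\max(2,u\gamma^2)\},\qquad \bar\gamma_u=\min\{1,\gamma_u+u^{-1/2}\},$$
with $\sup\emptyset=0$. If $D(\gamma)\asymp\gamma^{-p}$ as $\gamma\to0$, then $\gamma_u\asymp u^{-1/(2+p)}$ as $u\to\infty$.

A family is *recurrent* if every slice is shared by infinitely many conditions. This holds when the condition has a component, such as a time stamp, about whose effect nothing is assumed. A family is *nondegenerate* if $D(\beta)\ge2$ for some $\beta>0$. Constants $c,C>0$ are absolute unless stated otherwise.

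**Theorem 3.1.** *Suppose that every slice is convex or that the family is recurrent. Let $1\le\ell\le n/2$.*

1. $\mathrm{Reg}(n,\ell)\ge c\gamma_\ell$.
2. *Every learner that returns one logged design $\hat\theta$ has $\mathbb E[\nu(\hat\theta)-\min_{|I|=\ell}\nu(I)]\ge c\gamma_\ell/\log(e\ell)$ on some instance.*
3. *Every estimator $\hat\nu$ has $\mathbb E\|\hat\nu-\nu\|_{L_1(P_\theta)}\ge c\gamma_n$ on some instance.*

*For convex slices, the hard instances have a single condition and standard Gaussian noise. For recurrent families they have outcomes in $\{\pm1\}$, and they are noiseless if the slices are $\{\pm1\}$-valued.*

*Proof.* See Appendix A.2. ∎

Finding a few good designs in a long log can cost more. The mechanism is familiar from sparse estimation (Donoho and Johnstone, 1994).

**Theorem 3.2.** *Let $p\ge1$ and $\Theta=\mathbb N$, and let every slice be $\{f:\sum_j|f(j)|^p\le1\}$, so that $D(\gamma)=\lfloor\gamma^{-p}\rfloor$. For $1\le\ell\le n/2$,*
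$$\mathrm{Reg}(n,\ell)\ge c\min\{1,t^{-1/(2+p)}\}.$$

*Proof.* See Appendix A.3. ∎

## 4 Upper Bounds: Probe-Then-Balance (PTB)

**Method.** Identify a function of the design with its vector of values at $\theta_1,\dots,\theta_n$. Write $\langle u,f\rangle=\frac1n\sum_iu_if_i$ and $\|f\|^2=\langle f,f\rangle$. Let $K_x\subset[-1,1]^n$ be the closure of the image of $\mathcal K_x$.

We wish to estimate $\langle v,\nu\rangle$ simultaneously for all $v$ in a set $V$. For each $v$, choose a distribution $Q_v$ on $\mathbb R^n$ with mean $v$. We call a draw $u\sim Q_v$ a *probe*.

**Training.** Fix $\rho>0$. For a probe $u$, let $w_x(u)$ be the Euclidean projection of $\rho u$ onto $K_x$. These weights balance bias against variance within the slice at $x$. With $\psi(z)=\operatorname{sign}(z)\log(1+|z|+z^2/2)$, put
$$\Lambda(u)=\frac2{n\rho}\sum_{i=1}^n\psi\Big(\tfrac12\,w_{x_i}(u)_i\;y_i\Big),\qquad \hat\Lambda(v)=\int\Lambda(u)\,Q_v(du).$$

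**Inference.** A shortlist $I$ corresponds to $v_I=\frac n\ell\mathbf 1_I$, since $\langle v_I,\nu\rangle=\nu(I)$. Its probe is
$$u=\frac nm\sum_{a=1}^m e_{J_a},\qquad J_1,\dots,J_m\text{ independent and uniform on }I,$$
where $e_j$ is the $j$-th coordinate vector. PTB returns a shortlist minimizing $\hat\Lambda(v_I)$. The parameters $\rho$ and $m$ depend only on $n$, $\ell$ and $D$, and are specified in Appendix A.6.

**Theoretical Guarantee.** Our main result requires neither convexity nor recurrence.

**Theorem 4.1.** *Let $1\le\ell\le n/2$.*

(a) *For every family, the expected regret of PTB is at most $C\,\bar\gamma_t\log^2(e/\bar\gamma_t)$.*

(b) *If $D(\gamma)\le A\gamma^{-p}$ on $(0,1]$, with $A\ge1$ and $p>1$, it is at most $C_{A,p}\min\{1,t^{-1/(2+p)}\}$.*

*Proof.* See Appendix A.6. ∎

We record three consequences.

First, monotonicity of $D$ gives $\gamma_t\le\gamma_\ell\sqrt{\ell/t}$, and $D(\beta)\ge2$ gives $\gamma_\ell\ge\beta/\sqrt\ell$. Hence every nondegenerate family covered by Theorem 3.1 satisfies
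$$c\,\gamma_\ell\ \le\ \mathrm{Reg}(n,\ell)\ \le\ \frac C\beta\,\gamma_\ell\,\log^2(e\ell)\sqrt{\log(en/\ell)} .$$
For convex slices the lower bound uses only one condition. In that case, ***arbitrary dependence on the condition costs only logarithmic factors over the hardest fixed condition.***

Second, Theorem 3.2 shows that the rate in (b) is optimal up to a constant, for all $n$ and $\ell$.

Third, if $D$ is finite at every scale, the regret vanishes whenever $\ell/\log n\to\infty$. By Theorem 3.2 this can fail when $\ell=O(\log n)$. So the dataset oracle is out of reach in general, but the average of slightly more than $\log n$ top designs can be matched.

### 4.1 Sharing a Probe among Slices

Define
$$M_x(u)=\max_{f\in K_x}\Big\{\langle u,f\rangle-\frac{\|f\|^2}{2\rho}\Big\}.$$
The next lemma splits the error into a term that involves one slice at a time and a term that involves no slice.

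**Lemma 4.2.** *Fix the logged designs. Suppose $\int M_x\,dQ_v\le B$ for all $x$ and $v\in V$. Suppose also that some distribution $Q$ satisfies $\mathrm{KL}(Q_v\|Q)\le\kappa$ for all $v\in V$. Then*
$$\mathbb E\sup_{v\in V}\big|\hat\Lambda(v)-\langle v,\nu\rangle\big|\le B+\frac{2(\kappa+\log2)}{n\rho}.$$

*Proof.* See Appendix A.4. ∎

### 4.2 Small Probes Suffice

A probe of size $m$ costs $\kappa=m\log(n/\ell)$. Ordinary uniform convergence to accuracy $\gamma$ would take $m\approx D(\gamma)/\gamma^2$, which loses a polynomial factor. The quadratic term in $M_x$ lets us take $m\approx D(\gamma)$.

**Lemma 4.3.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $P$ be a distribution on $[n]$, let $P_m$ be the empirical measure of $m$ independent draws from $P$, and let $\gamma\in(0,1]$. For every $x$,*
$$\mathbb E\max_{f\in K_x}\Big\{P_mf-\frac{7L}\gamma Pf^2\Big\}\le C\gamma$$
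*in each of the following cases.*

(a) *$L=\log(e/\gamma)$ and $m=\lceil dL^3\rceil$, where $d=\max\{1,D(c_0\gamma)\}<\infty$.*

(b) *$D$ is as in Theorem 4.1(b), $L=1$, and $m=\lceil A(c_0\gamma)^{-p}\rceil$. Here $C$ depends on $p$.*

*Proof.* See Appendix A.5. ∎

The difficulty is that a function with small $L_2(P)$ norm may have tall spikes on the sample. We average the maximizers from independent samples. By convexity, this turns a few tall spikes into many short ones, and $D$ limits how many short spikes there can be.

### 4.3 Gradient Estimation

With Gaussian probes, the same scores give an estimator of the form used by ETD, namely an average of fitted slices.

**Theorem 4.4.** *Let $0<p<2$. Suppose the covering numbers satisfy $\log N(\mathcal K_x,L_2(P),\epsilon)\le A\epsilon^{-p}$ for all $x$, all finitely supported $P$, and all $\epsilon\in(0,1]$. Then some estimator $\hat\nu=\frac1n\sum_i\hat f_i$, with $\hat f_i\in\mathcal K_{x_i}$, satisfies*
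$$\mathbb E\|\hat\nu-\nu\|_{L_1(P_\theta)}\le C_{A,p}\,n^{-1/(2+p)} .$$
*Suppose also that $P_\theta$ is uniform on $[0,1]^{d_\theta}$ and that the slices are uniformly bounded in $C^s$ for an integer $s\ge2$. Then*
$$\mathbb E\,\mathbb E_\theta\|\nabla\hat\nu(\theta)-\nabla\nu(\theta)\|=O\big(n^{-(1-1/s)/(2+p)}\big).$$

*Proof.* See Appendix A.7. ∎

The first rate is optimal for families covered by Theorem 3.1 with $D(\gamma)\asymp\gamma^{-p}$.

## 5 Examples

This section addresses three questions.

1. Which rates do the theorems give for concrete slices?
2. Can the logged conditions be discarded?
3. Does ETD enjoy a similar guarantee?

### 5.1 Concrete Rates

**Pass/Fail Objectives.** Let $\mathcal F_x=\mathcal H_x\cup-\mathcal H_x$, where $\mathcal H_x$ is $\{\pm1\}$-valued with VC dimension at most $k$, and $k\ge2$. The entropy bound for convex hulls (van der Vaart and Wellner, 1996, Corollary 2.6.12) gives $D(\gamma)=O(\gamma^{-2k/(k+1)})$. The regret is therefore $O(t^{-(k+1)/(4k+2)})$, even if $\bigcup_x\mathcal H_x$ has infinite VC dimension.

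**Condition-Dependent Features.** Let $g(\theta,x)=\phi_x(A_x\theta)$, with $\theta$ uniform on the cube. The matrices $A_x$ are known, uniformly bounded, and have $q<2s$ rows. The $\phi_x$ are unrelated members of the unit ball of $C^s(\mathbb R^q)$. Then $p=q/s$ (van der Vaart and Wellner, 1996, Theorem 2.7.1), and Theorem 4.4 gives gradient error $O(n^{-(s-1)/(2s+q)})$. This is the minimax rate of Stone (1982) for a single function of $q$ variables.

### 5.2 Discarding the Conditions

Let $\Theta=\{0,1,2,\dots\}$, $\mathcal X=\{\pm1\}^\Theta$ and $\mathcal F_x=\{x,-x\}$. Here $D\le1$, so PTB has regret $O(t^{-1/2}\log^2(et))$ for $t\ge1$.

**Proposition 5.1.** *For this family, every learner that sees only the pairs $(\theta_i,y_i)$ has worst-case regret at least $c$. If it is also told $P_X$, its worst-case regret is at least $c\,\ell^{-1/4}$. Both bounds hold without noise.*

*Proof.* See Appendix A.8. ∎

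### 5.3 Fitting the Objective

Theorem 3.1 of Dong et al. (2024) states that ETD is consistent for any class of bounded $C^1$ functions, on compact domains, that contains $g$. Its proof treats every such class as Glivenko–Cantelli. The next example shows that a further hypothesis is needed.

**Proposition 5.2.** *Let $\Theta=[\frac12,1]$, $\mathcal X=[0,3]$ and $\mathcal G=\{\theta\,w(x):w\in C^1,\ |w|\le1\}$. There is an instance with $g\in\mathcal G$ and standard Gaussian noise for which $\nu'$ is a positive constant. On this instance the ETD gradient converges almost surely to a negative constant, for every choice of least-squares fit.*

*Proof.* See Appendix A.8. ∎

Thus ETD eventually selects the worst design. The slices here are one-dimensional, so Theorems 4.1 and 4.4 both apply.

## 6 Conclusion

Selecting good designs from a log does not require learning the objective. For nondegenerate symmetric slices that are convex or recurrent, the hardest convexified slice determines the minimax regret up to logarithmic factors. We do not know whether the squared logarithm in Theorem 4.1(a) is necessary, or when these rates can be reached in polynomial time. Our regret lower bounds do not cover learners that extrapolate to designs outside the log.

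# Supplementary Materials

## A Proofs of Theoretical Results

### A.1 Preliminaries

We assume that singletons are measurable. We also assume there are countably many jointly measurable functions whose sections at each $x$ form a pointwise dense subset of $\mathcal F_x$. The projections, suprema and approximate minimizers below can then be taken measurable.

Designs $z_1,\dots,z_b$ are $\gamma$-*shattered* by a class if there are levels $r_j$ such that every $\xi\in\{\pm1\}^b$ has a member $f_\xi$ with $\xi_j(f_\xi(z_j)-r_j)\ge\gamma$ for all $j$. If $\mathcal K_x$ shatters them, then $h_\xi=(f_\xi-f_{-\xi})/2\in\mathcal K_x$ satisfies $\xi_jh_\xi(z_j)\ge\gamma$. The convex hull of the vectors $(h_\xi(z_j))_j$ therefore has support function at least $\gamma\|\cdot\|_1$, so it contains $[-\gamma,\gamma]^b$. The converse is immediate. Thus $D$ is the largest fat-shattering dimension of the classes $\mathcal K_x$.

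We use the following special case of Rudelson and Vershynin (2006, inequality (1.4)).

**Fact A.1.** *There are absolute constants $c_1\in(0,\frac14]$ and $C_1$ with the following property. Suppose a class of $[-1,1]$-valued functions on $N$ points has fat-shattering dimension at most $d\in[1,N]$ at scale $c_1$. Then it has a $\frac14$-net in the supremum norm of size at most $\exp(C_1d\log^2(eN/d))$.*

We also use the Donsker–Varadhan inequality $\int\Phi\,dQ'\le\mathrm{KL}(Q'\|Q)+\log\int e^\Phi dQ$. Finally, if $N\sim\mathrm{Bin}(n,q)$ and $N'\sim\mathrm{Bin}(n-1,q)$, then
$$\mathbb E[N\phi(N)]=nq\,\mathbb E\,\phi(1+N').\tag{1}$$
Together with Markov's inequality, this gives
$$\mathbb E[N\mathbf 1\{N\le\ell\}]\ge nq/2\qquad\text{whenever }nq\le\ell/2.\tag{2}$$

### A.2 Proof of Theorem 3.1

If the relevant critical scale is zero, the claim is trivial. Otherwise fix $\gamma\in(0,1]$ with $D(\gamma)\ge\max(2,\ell\gamma^2)$, and put $b=\max\{1,\lceil\ell\gamma^2\rceil-1\}$. Then $b+1\le D(\gamma)$ and $\ell\gamma^2/2\le b\le\ell$. Choose $x$ and $z_0,\dots,z_b$ on which $\mathcal K_x$ realizes $[-\gamma,\gamma]^{b+1}$.

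**An Auxiliary Model.** Give each of $z_1,\dots,z_b$ probability $\ell/(2nb)$, and give $z_0$ the remaining mass. Draw $\xi$ uniformly from $\{\pm1\}^b$. For a parameter $0<a\le\gamma/32$, set
$$\nu(z_0)=0,\qquad \nu(z_j)=a\xi_j\quad(1\le j\le b).$$
Outcomes have mean $\nu(\theta)$. They are either Gaussian with variance one or $\{\pm1\}$-valued.

Let $N_j$ be the number of records at $z_j$, and let $S_j$ be the sum of their outcomes. For $j\ge1$ we have $\mu:=\mathbb EN_j=\ell/(2b)\le\gamma^{-2}$. The posterior mean $m_j$ of $\xi_j$ is $\tanh(aS_j)$ for Gaussian outcomes and $\tanh(S_j\operatorname{artanh}a)$ for binary ones. In both cases,
$$|m_j|\le2a|S_j|,\qquad \mathbb E\big[|m_j|\,\big|\,N_j\big]\le2a\big(aN_j+\sqrt{N_j}\big).\tag{3}$$

Let $O=\min_I\nu(I)$ and $N=\sum_{j\ge1}N_j$. Given the designs, $\mathbb E_\xi O\le0$, by comparison with any fixed shortlist. If $N\le\ell$, at least $\ell$ records have value zero. The best shortlist then consists of all negative records and some zeros, so $\mathbb E_\xi O=-aN/(2\ell)$. By (2),
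$$\mathbb EO\le-a/8 .$$

*Part 1.* Take $a=\gamma/32$. By (1), (3) and Jensen's inequality,
$$\mathbb E[N_j|m_j|]\le2a\mu\big(2a/\gamma^2+\sqrt2/\gamma\big)\le\mu/8 .$$
Every learner therefore has $\mathbb E\nu(\hat I)\ge-\frac a\ell\sum_{j\ge1}\mathbb E[N_j|m_j|]\ge-a/16$. Its regret is at least $a/16$.

*Part 2.* Take $a=\gamma/(96\log(e\ell))$. Given $\xi$ and $\theta$, both outcome laws satisfy
$$\mathbb Ee^{\pm\gamma Y}\le e^{a\gamma+\gamma^2/2}\le1+2\gamma^2 .$$
Hence $\mathbb Ee^{\pm\gamma S_j}\le(1+2\gamma^2\mu/n)^n\le e^2$, and
$$\mathbb E\max_{j\ge1}|S_j|\le\frac{2+\log(2b)}\gamma\le\frac{3\log(e\ell)}\gamma .$$
By (3), $\mathbb E\nu(\hat\theta)\ge-a\,\mathbb E\max_j|m_j|\ge-a/16$. The regret is again at least $a/16$.

*Part 3.* Build the model with $n$ in place of $\ell$, and take $a=\gamma/32$. The designs $z_1,\dots,z_b$ then have total mass $\frac12$. By (3),
$$\mathbb E|\hat\nu(z_j)-a\xi_j|\ge a(1-\mathbb E|m_j|)\ge7a/8 .$$

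**Realizing the Model.** Choose $f_\xi\in\mathcal K_x$ with values $(0,a\xi_1,\dots,a\xi_b)$ at $z_0,\dots,z_b$. If $\mathcal F_x$ is convex, let $P_X$ be the point mass at $x$ and set $g(\cdot,x)=f_\xi$. This gives the Gaussian model.

In the recurrent case, write $f_\xi$ as the mean of a finitely supported distribution $\pi_\xi$ on $\mathcal F_x$. Let $P_X$ be uniform on $U$ conditions with this slice. Given $\xi$, draw their sections $g(\cdot,x')$ independently from $\pi_\xi$. Let outcomes be $\{\pm1\}$-valued with mean $g$.

With probability at least $1-n^2/U$, the logged conditions are distinct. Given any distinct conditions, $\xi$ and the pairs $(\theta_i,y_i)$ follow the binary auxiliary model exactly. Also
$$\mathbb E\max_j|\nu(z_j)-f_\xi(z_j)|\le\sqrt{(b+1)/U}.$$
After clipping $\hat\nu$ to $[-1,1]$, all three losses are bounded and Lipschitz in $\nu$. The lower bounds thus transfer as $U\to\infty$. Taking $\gamma$ to be at least half the relevant critical scale finishes the proof. ∎

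### A.3 Proof of Theorem 3.2

Put $R=\lceil2n/\ell\rceil$. The choice $\gamma=\frac12\ell^{-1/(2+p)}$ satisfies $\lfloor\gamma^{-p}\rfloor\ge\max(2,\ell\gamma^2)$. So Theorem 3.1 proves the claim when $\log R<128$, since then $t\ge\ell/129$. Assume from now on that $\log R\ge128$.

Let $r=\min\{1,t^{-1/(2+p)}\}$, $k=\lfloor r^{-p}\rfloor$ and $a=r/64$. Use one condition and standard Gaussian noise. Let $P_\theta$ be uniform on $k$ blocks of $R$ designs each. Independently in each block, one uniformly chosen design is *good* and has value $-a$. All other values are zero. This function lies in the slice because $ka^p\le1$.

The number $N$ of good records is binomial with mean $n/R\in[\ell/4,\ell/2]$. By (2), the best shortlist has expected value at most $-a/8$. Let $G$ be the number of good records the learner selects. It suffices to show $\mathbb EG\le\ell/32$.

Let $N_j$ count the records at design $j$, and let $s_j\le N_j$ count those selected. Put $\mu=\mathbb EN_j\le\ell/(2k)\le\ell r^p$ and
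$$M=32(1+\mu),\qquad G'=\sum_{j\text{ good}}\min(s_j,M).$$
By (1) and Markov's inequality,
$$\mathbb E(G-G')\le k\,\mathbb E[N_j\mathbf 1\{N_j>M\}]\le k\mu/32\le\ell/64 .$$

Let $\mathbb P_0$ be the same joint law with outcomes replaced by pure noise. The divergence of the true joint law from $\mathbb P_0$ is $a^2\,\mathbb EN/2\le\ell a^2/4$. Under $\mathbb P_0$, the good designs are independent of the selection.

Put $\tau=(\log R)/M$. Convexity gives $e^{\tau\min(s_j,M)}\le1+Rs_j/M$. Averaging over the good design in each block and using $\sum_js_j=\ell$, we get $\mathbb E_0e^{\tau G'}\le e^{\ell/M}$. The Donsker–Varadhan inequality now gives
$$\mathbb EG'\le\ell\,\frac{1+Ma^2/4}{\log R}.$$
Since $r^2\mu\le\ell/t\le1+\log R$, we have $Ma^2/4\le(2+\log R)/512$. Hence $\mathbb EG'\le\ell/64$, as required. ∎

### A.4 Proof of Lemma 4.2

Given the designs, the pairs $(x_i,y_i)$ are independent and each $x_i$ has law $P_X$. Write $g_x=g(\cdot,x)\in K_x$. Fix $u$ and abbreviate $w_x=w_x(u)$.

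We have $e^{\pm\psi(z)}\le1\pm z+z^2/2$. Combining this with $\log(1+z)\le z$ and the second-moment bound on $Y$ gives
$$\log\mathbb E\exp\Big(\pm\frac{n\rho}2\Lambda(u)\Big)\le\frac n2\,\mathbb E_X\Big[\pm\langle w_X,g_X\rangle+\frac12\|w_X\|^2\Big].$$
The projection satisfies $\langle\rho u-w_x,f-w_x\rangle\le0$ for all $f\in K_x$. Taking $f=\mp g_x$ yields
$$\pm\langle w_x,g_x\rangle+\tfrac12\|w_x\|^2\le\pm\rho\langle u,g_x\rangle+\rho\langle u,w_x\rangle-\tfrac12\|w_x\|^2\le\rho\big[\pm\langle u,g_x\rangle+M_x(u)\big].$$
Consequently $\mathbb Ee^{\Phi_\pm(u)}\le1$, where
$$\Phi_\pm(u)=\frac{n\rho}2\Big[\pm\big(\Lambda(u)-\langle u,\nu\rangle\big)-\mathbb E_XM_X(u)\Big].$$

Put $Z=\int(e^{\Phi_+}+e^{\Phi_-})\,dQ$, so that $\mathbb EZ\le2$. The Donsker–Varadhan inequality gives $\int\Phi_\pm\,dQ_v\le\kappa+\log Z$ for both signs and all $v$ at once. Since $Q_v$ has mean $v$,
$$\sup_{v\in V}|\hat\Lambda(v)-\langle v,\nu\rangle|\le B+\frac{2(\kappa+\log Z)}{n\rho}.$$
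Take expectations and use $\mathbb E\log Z\le\log2$. ∎

### A.5 Proof of Lemma 4.3

Write $K=K_x$ and set $c_0=4c_1$.

**Step 1: Relative Deviations.** This step is a standard margin argument; compare Bartlett (1998). Let $\lambda>0$ and $\max\{1,D(c_0\lambda)\}\le d\le N$. We claim that
$$\mathbb E\sup_{f\in K}\big\{P_N(f>3\lambda)-2P(f>\lambda)\big\}\le\frac{Cd\log^2(eN/d)}N.\tag{4}$$

By Jensen's inequality, we may replace $P$ by the empirical measure of a second, independent sample of size $N$. Condition on all $2N$ draws. Pair the two samples and swap each pair independently with probability $\frac12$, which preserves the joint law.

Apply Fact A.1 on the $2N$ draws to the functions $f/(4\lambda)$, $f\in\mathcal K_x$, clipped to $[-1,1]$. Clipping is monotone and 1-Lipschitz, so their dimension at scale $c_1$ is at most $D(c_0\lambda)$. The resulting net also covers the closure of this class.

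If a net element $q$ is within $\frac14$ of the clipped version of $f$, then $E_q=\{q>\frac12\}$ satisfies
$$\{f>3\lambda\}\subset E_q\subset\{f>\lambda\}.$$
For fixed $q$, let $W_q$ be the number of first-sample draws in $E_q$ minus twice the number of second-sample draws in $E_q$. The pairs contribute independently. Each contribution is either nonpositive or uniform on $\{1,-2\}$. Since $(e^{1/3}+e^{-2/3})/2<1$, we have $\mathbb Ee^{W_q/3}\le1$. So $\mathbb E\max_qW_q$ is at most three times the logarithm of the size of the net. This proves (4).

**Step 2: Averaging Independent Maximizers.** Let $\hat f$ attain the maximum in the lemma, and put
$$h=(\hat f-\mathbb E\hat f)/2,\qquad \eta=\mathbb E\,Ph^2\le\tfrac14\,\mathbb E\,P\hat f^2 .$$
Then $h\in K$, and $h$ has mean zero at every fixed point. Let $J$ be chosen uniformly among the $m$ draws that define $\hat f$. For every integer $T\ge1$, every $\lambda>0$, and $\max\{1,D(c_0\lambda)\}\le d\le m$, we claim that
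$$\Pr\{h(J)>4T\lambda\}\le\frac1T\Big[\frac{3\eta}{\lambda^2}+\frac{Cd\log^2(eTm/d)}m\Big].\tag{5}$$

Draw $T-1$ further independent samples of size $m$. Let $h_1=h,h_2,\dots,h_T$ be the corresponding functions. Their average $\bar h$ lies in $K$ and satisfies $\mathbb E\,P\bar h^2=\eta/T$. Let $P_{Tm}$ be the pooled empirical measure. Exchangeability of the samples, (4) and Chebyshev's inequality give
$$\Pr\{\bar h(J)>3\lambda\}=\mathbb E\,P_{Tm}(\bar h>3\lambda)\le\frac{2\eta}{T\lambda^2}+\frac{Cd\log^2(eTm/d)}{Tm}.$$

Now write $\bar h(J)=h(J)/T+H$, where $H=\frac1T\sum_{i\ge2}h_i(J)$. The index $J$ has law $P$ and is independent of $h_2,\dots,h_T$. Therefore $\mathbb EH^2\le\eta/T$. If $h(J)>4T\lambda$, then $\bar h(J)>3\lambda$ or $H<-\lambda$. The latter event has probability at most $\eta/(T\lambda^2)$, which proves (5).

**Step 3: Integrating the Tail.** Recall that $|h|\le1$.

In case (a), apply (5) with $\lambda=\gamma$ and $1\le T\le1/\gamma$. Then $\log(eTm/d)\le\log(2eL^3/\gamma)\le5L$, so the bracket in (5) is at most $3\eta/\gamma^2+C/L$. Since $\sum_{T\le1/\gamma}1/T\le L$,
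$$\mathbb Eh(J)\le4\gamma+4\gamma\sum_{T\ge1}\Pr\{h(J)>4T\gamma\}\le C\gamma+\frac{12L\eta}\gamma .$$

In case (b), apply (5) with $T=1$, $\lambda\in[\gamma,1]$ and $d=A(c_0\lambda)^{-p}$. Since $p>1$,
$$\mathbb Eh(J)\le4\gamma+4\int_\gamma^\infty\Big[\frac{3\eta}{\lambda^2}+C\Big(\frac\gamma\lambda\Big)^p\log^2\!\Big(2e\Big(\frac\lambda\gamma\Big)^p\Big)\Big]d\lambda\le C_p\gamma+\frac{12\eta}\gamma .$$

In both cases, use $z\le\gamma+z^2/(4\gamma)$ to obtain
$$\mathbb E\,P_m\hat f=2\,\mathbb Eh(J)+\mathbb E\,P\hat f\le C\gamma+\frac{6L+1/4}\gamma\,\mathbb E\,P\hat f^2 .$$
As $L\ge1$, the lemma follows. ∎

### A.6 Proof of Theorem 4.1

Condition on the designs. Take $\gamma$, $L$ and $m$ as in Lemma 4.3, and set $\rho=\gamma\ell/(14Ln)$.

For a shortlist $I$, let $P$ be uniform on $I$. Its probe satisfies $\langle u,f\rangle=P_mf$, and
$$\frac{\|f\|^2}{2\rho}\ge\frac{\ell}{2\rho n}Pf^2=\frac{7L}\gamma Pf^2 .$$
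So Lemma 4.3 gives $\int M_x\,dQ_{v_I}\le C\gamma$ for all $x$ and $I$.

Let $Q$ be the law of a probe whose indices are uniform on $[n]$. By data processing, $\mathrm{KL}(Q_{v_I}\|Q)\le m\log(n/\ell)$. The regret is at most $2\max_I|\hat\Lambda(v_I)-\nu(I)|$. By Lemma 4.2, its expectation is at most
$$C\gamma+\frac{56\,Lm}{\gamma t}.\tag{6}$$

For (a), set $\gamma=c_0^{-1}\bar\gamma_t\log^2(e/\bar\gamma_t)$. If $\gamma\ge1$, the claim holds because regret never exceeds $2$. Otherwise $\bar\gamma_t=\gamma_t+t^{-1/2}>\gamma_t$. Since $c_0\gamma\ge\bar\gamma_t$, the definition of $\gamma_t$ gives
$$d\le\max\{1,D(\bar\gamma_t)\}\le\max\{2,t\bar\gamma_t^2\}\le2t\bar\gamma_t^2 .$$
Also $L\le\log(e/\bar\gamma_t)$, so $\bar\gamma_tL^2\le\gamma$. Thus $Lm\le2dL^4\le4t\gamma^2$, and (6) is at most $C\gamma$.

For (b), we may assume $t\ge1$. Set $\gamma=t^{-1/(2+p)}$. Then $L=1$ and $m\le C_{A,p}\gamma^{-p}=C_{A,p}\,t\gamma^2$, so (6) is at most $C_{A,p}\gamma$. ∎

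### A.7 Proof of Theorem 4.4

Constants in this proof depend on $A$ and $p$. Put $r=n^{-1/(2+p)}$, so that $nr^2\ge1$. Take $\rho=r$ and $V=\{v:\|v\|\le1\}$. Let $Q_v$ be the law of $v+W/r$ with $W\sim N(0,I_n)$, and let $Q=Q_0$. Then we may take $\kappa=nr^2/2$.

**Error on the Logged Designs.** Fix $x$ and let $Z=\max\{\langle W,f\rangle:f\in K_x,\ \|f\|\le r\}$. Dudley's inequality gives $\mathbb EZ\le Cn^{-1/2}r^{1-p/2}=Cr^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}Z\le r^2/n\le r^4$.

Since $K_x$ is convex and contains zero, $\langle W,f\rangle\le Z(1+\|f\|/r)$ on $K_x$. Splitting the quadratic term of $M_x$ into two equal parts,
$$M_x(v+W/r)\le r+\frac{Z+Z^2/r^2}{r}.$$
Hence we may take $B=Cr$. By Lemma 4.2, $\Delta=\sup_{v\in V}|\hat\Lambda(v)-\langle v,\nu\rangle|$ satisfies $\mathbb E\Delta\le Cr$.

Let $\bar{\mathcal K}=\frac1n\sum_i\mathcal K_{x_i}$ be the Minkowski average. Choose $\hat\nu\in\bar{\mathcal K}$ to minimize $\sup_{v\in V}|\hat\Lambda(v)-\langle v,\hat\nu\rangle|$ to within $1/n$. The function $\nu_n=\frac1n\sum_ig(\cdot,x_i)$ also lies in $\bar{\mathcal K}$, so
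$$\|\hat\nu-\nu_n\|\le2\Delta+2\|\nu_n-\nu\|+1/n .$$
By independence of designs and conditions, both $\mathbb E\|\nu_n-\nu\|$ and $\mathbb E\|\nu_n-\nu\|_{L_1(P_\theta)}$ are at most $n^{-1/2}\le r$.

**Error under $P_\theta$.** Given the conditions, $\bar{\mathcal K}$ is a fixed class and $\hat\nu-\nu_n\in2\bar{\mathcal K}$. The Rademacher complexity of a Minkowski average is the average of the Rademacher complexities. Each of these is at most $Cn^{-1/2}$, by Dudley's inequality and $p<2$. Symmetrization and contraction therefore give
$$\mathbb E\sup_{f\in2\bar{\mathcal K}}\Big\{\|f\|_{L_1(P_\theta)}-\frac1n\sum_i|f(\theta_i)|\Big\}\le Cn^{-1/2}.$$
Together, these bounds give $\mathbb E\|\hat\nu-\nu\|_{L_1(P_\theta)}\le Cr$.

**Gradients.** Under the extra assumptions, $f=\hat\nu-\nu$ is bounded in $C^s$ by a constant. On the cube,
$$\|\nabla f\|_{L_1}\le C_{s,d_\theta}\|f\|_{L_1}^{1-1/s}\|f\|_{W^{s,1}}^{1/s}$$
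(Adams and Fournier, 2003, Theorem 5.2). Jensen's inequality completes the proof. ∎

### A.8 Proofs of Propositions 5.1 and 5.2

*Proof of Proposition 5.1.* We realize the binary auxiliary model of Appendix A.2 with $z_j=j$, $a=\gamma/32$ and $Y=g(\theta,X)$. The regret is then at least $a/16$.

For the first claim, take $\gamma=1$ and $g(\theta,x)=x(\theta)$. Let the coordinates of $X$ be independent, with means $0,a\xi_1,\dots,a\xi_b$ at positions $0,\dots,b$.

For the second claim, take $\gamma=\ell^{-1/4}$, so that $b\le\sqrt\ell$. Let $P_X$ be uniform, whatever the value of $\xi$. Khintchine's inequality gives
$$a_0:=\frac1b\,\mathbb E\Big|\sum_{j=1}^bX(j)\Big|\ge\frac1{\sqrt{2b}}\ge a .$$
Let $\zeta(x)\in\{\pm1\}$ depend only on the coordinates beyond $b$ and have mean $a/a_0$. With $\operatorname{sign}0=1$, set
$$g(\theta,x)=\zeta(x)\operatorname{sign}\Big(\sum_{j=1}^b\xi_jx(j)\Big)\,x(\theta).$$
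Then $\nu(0)=0$. Exchangeability of the variables $\xi_jX(j)$ gives $\nu(j)=a\xi_j$ for $1\le j\le b$. ∎

*Proof of Proposition 5.2.* Let $\theta$ be uniform. Let $X$ be uniform on $[0,1]$ with probability $\pi$, and uniform on $[2,3]$ otherwise. Choose $w$ equal to $1$ on $[0,1]$ and to $-\frac12$ on $[2,3]$. Then $\nu'=(3\pi-1)/2$.

The logged conditions are almost surely distinct. Every least-squares fit therefore has $\hat w(x_i)=\operatorname{clip}(y_i/\theta_i)$, where clip denotes projection onto $[-1,1]$. The ETD gradient is $\frac1n\sum_i\hat w(x_i)$.

Let $\phi(z)=\mathbb E\operatorname{clip}(z+\epsilon/\theta)$ with $\epsilon\sim N(0,1)$. This function is odd, so the ETD gradient converges almost surely to $\pi\phi(1)-(1-\pi)\phi(\frac12)$. The derivative $\phi'(z)=\Pr\{|z+\epsilon/\theta|<1\}$ is strictly decreasing for $z\ge0$, which gives $\phi(1)<2\phi(\frac12)$. The limit is thus negative at $\pi=\frac13$. By continuity it stays negative for some $\pi>\frac13$, where $\nu'>0$. ∎
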